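# THE FRONTIER BETWEEN THE SWENDSEN-WANG AND METROPOLIS DYNAMICS IN IMAGE SEGMENTATION: TWO WORST-CASE LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. At low temperature, the convergence rates of the Swendsen-Wang and Metropolis dynamics are given by two critical constants. We compare them for segmentation energies with two labels, four nearest neighbours and an unrestricted data term. Deciding which constant is smaller is PSPACE-complete on square images, although upper bounds on the Metropolis constant have short certificates. As the weight of the data term varies, the faster dynamics can change a number of times exponential in the number of pixels, and no faster growth is possible. Both lower bounds use specially built data terms, for which the two constants are close.

## INTRODUCTION

A stochastic segmentation algorithm may relabel one pixel at a time, as the Metropolis dynamics does, or whole regions, as the Swendsen-Wang dynamics does. One would like to tell from the image which of the two to run. Gaudron (1997) studied this question for the energies

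$$U_h(\sigma)=\sum_{\langle i,j\rangle\in B}\delta_{\sigma_i\ne\sigma_j}+h\sum_{i\in S}D_i(\sigma_i).$$

We consider the case where

- $S$ is a rectangle of $\mathbb Z^2$ with $N$ pixels, and $B$ is its set of nearest neighbour bonds;
- there are two labels, white and black;
- the data terms $D_i$ are arbitrary non negative functions, and $h>0$.

As the inverse temperature $\beta$ grows, the spectral gap behaves like $e^{-\beta m}$ for Metropolis and like $e^{-\beta\overline m}$ for Swendsen-Wang. Gaudron's Proposition 3.1 states that $\overline m<m$ for small $h$. It also states that $\overline m>m$ for large $h$, provided the data term has a unique, non constant minimizer. She remarks, without proof, that the frontier between the two cases is out of reach of computation. One might still hope for a single threshold in $h$, or for a usable criterion, since with two labels the ground states are given by a minimum cut (Greig *et al.* (1989)).

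We show that the proposition admits neither improvement in this generality. First, deciding whether $\overline m<m$ is PSPACE-complete (Theorem 3.3). Unless NP = PSPACE, there is therefore no necessary and sufficient condition that can be checked in polynomial time, even with the help of a certificate. The difficulty comes from the region moves: a min-max formula places the problem $m\le M$ in NP (Proposition 2.1). Second, $\overline m(h)-m(h)$ can change sign $2^{cN}$ times for a single data term (Theorem 4.1). In our examples, $|\overline m-m|$ is only guaranteed to be at least $1/N$ for the first result, and is far smaller for the second.

The later general bounds for the Swendsen-Wang dynamics that we know of assume that there is no data term, or that all pixels favour the same label. This is the case for the comparison with single-site dynamics in Ullrich (2013), and for the polynomial bounds of Guo and Jerrum (2018) and Feng *et al.* (2023). On the side of complexity, Middleton (1999) proved NP-hardness of single-site barriers between given states of a ferromagnet with non uniform couplings. Machta and Greenlaw (1996) proved that simulating either dynamics with given random numbers is P-complete. Bhatnagar *et al.* (2011) proved PSPACE-completeness of convergence testing for chains described by arbitrary circuits.

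The closest work in spirit is Lokshtanov and Mouawad (2019). They showed that reconfiguring independent sets of a bipartite graph is NP-complete when tokens are added and removed, and PSPACE-complete when tokens slide. Our starting point is that relabelling a region of two pixels can act as a slide. We reduce from the constraint logic of Hearn and Demaine (2005).

## 1. Description of the two energy landscapes

NOTATION 1.1. We identify an image of labels with its set $A$ of black sites. We write $\partial A$ for the set of bonds whose ends have different labels. Put $f_i=D_i(\text{black})-D_i(\text{white})$ and $f(A)=\sum_{i\in A}f_i$. Every real field $f$ arises in this way. Up to a constant, the energy is

$$U(A)=|\partial A|+hf(A).$$

It is submodular: $U(A\cup A')+U(A\cap A')\le U(A)+U(A')$.

A Metropolis move changes one site. The states of the Swendsen-Wang dynamics are the pairs $(A,n)$ with $\partial A\subset n\subset B$, and their energy is $\overline U(A,n)=|n|+hf(A)$. A move changes either $A$ or $n$.

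In either landscape, with energy $E$, the height of a path is the largest energy on it. Let $\mathcal H(x,y)$ be the least height of a path from $x$ to $y$. The critical constant (Gaudron (1997), formula (2.2)) is

$$\max_{x\ne y}\big(\mathcal H(x,y)-E(x)-E(y)+\min E\big).$$

For any fixed ground state $g$ we have $\mathcal H(x,y)\le\max(\mathcal H(x,g),\mathcal H(y,g))$. The constant is therefore also $\max_x(\mathcal H(x,g)-E(x))$.

We first eliminate the variable $n$.

DEFINITION 1.2. A *flip* changes $A$ into $A'=A\triangle C$, where $C$ is non empty, connected and of one colour. With $\partial C$ the set of bonds leaving $C$, its height is

$$H=|\partial A\cup\partial C|+h\max(f(A),f(A')).$$

LEMMA 1.3. *Let $G$ be a ground state of $U$. Then $\overline m$ is the least $M\ge0$ such that every $A$ is joined to $G$ by flips of height at most $U(A)+M$.*

*Proof.* With $n=\partial A\cup\partial C$, a flip is realized by the path

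$$(A,\partial A)\to(A,n)\to(A',n)\to(A',\partial A'),$$

whose height is $H$. Conversely, a move $(A,n)\to(A',n)$ relabels some components of $(S,B\setminus n)$. As in Gaudron's Lemma 2.3, flip them one at a time, beginning with those that lower $f$. All these flips have height at most $|n|+h\max(f(A),f(A'))$. Finally, $(A,n)$ moves to $(A,\partial A)$ without raising the energy. □

We say that $A$ *descends at cost $M$* if a path of height at most $U(A)+M$ leads from $A$ to a strictly lower energy. If every image but one descends at cost $M$, the remaining image is the unique ground state, and the critical constant is at most $M$.

A one-site flip has height at most $\max(U(A),U(A'))+4$. So if changing one site lowers the energy, $A$ descends at cost $0$ for Metropolis and at cost $4$ for Swendsen-Wang. We then call $A$ *unstable*.

DEFINITION 1.4. A *block* consists of a finite set $V\subset\mathbb Z^2$ of *active* sites, a field $f$ on $V$, and a fixed colour for each outside neighbour of $V$. These neighbours are called *frozen*. Its energy, flips and critical constants are defined as above, for $A\subset V$, using all bonds that meet $V$.

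Place two blocks, together with their frozen sites, disjointly in a rectangle. Freeze all remaining sites to white. Give the field $\Phi$ to white frozen sites and $-\Phi$ to black ones, where $\Phi=2(|B|+\sum_{i\text{ active}}|f_i|+5)$. All sites are now allowed to move.

LEMMA 1.5. *For $1/2\le h\le1$, the constants of this rectangle and those of the two blocks satisfy*

$$m=\max(m_1,m_2),\qquad \max(\overline m_1,\overline m_2)\le\overline m\le\max(4,\overline m_1,\overline m_2).$$

*Proof.* Call an image correct if all frozen sites have their prescribed colours. Correcting a site lowers the energy by at least $\Phi/2-4$, so incorrect images are unstable. On correct images, the energy is the sum of the two block energies and a constant. This gives the upper bounds.

By the choice of $\Phi$, the energy of an incorrect image exceeds the height of every flip between correct images. Optimal paths between correct images therefore stay correct, and each of their steps acts in one block. Start with one block in a ground state and delete the steps in that block. This does not raise the height, which gives the lower bounds. □

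## 2. The critical constant of the Metropolis dynamics

Fix a ground state $G$. Put $\underline U(A)=\min_{Y\supset A}U(Y)$ if $A\supset G$, and $\underline U(A)=\min_{Y\subset A}U(Y)$ if $A\subset G$. These quantities are minimum cuts.

PROPOSITION 2.1. *We have*

$$m=\min\ \max_{0\le k\le N}\big(U(A_k)-\underline U(A_k)\big),$$

*where the minimum is over the chains $\emptyset=A_0\subset\dots\subset A_N=S$ with $|A_k|=k$ that contain $G$. In particular, for rational data, deciding whether $m\le M$ is in NP.*

The proof uses the uncrossing argument of Bienstock and Seymour (1991). Lokshtanov and Mouawad (2019) prove a related monotonicity property for bipartite vertex covers.

*Proof.* Take a chain of value $M$ and an image $A$. For $A_k\supset G$,

$$U(A\cap A_k)\le U(A)+U(A_k)-U(A\cup A_k)\le U(A)+M.$$

This joins $A$ to $A\cap G$, whose energy is at most $U(A)$. In the same way, the sets $(A\cap G)\cup A_k$ with $A_k\subset G$ join $A\cap G$ to $G$. Hence $m\le M$.

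For the converse, by symmetry of the colours, we need only build the chain from $S$ down to $G$. Let $Y\supsetneq G$ satisfy $U(Y)=\underline U(Y)$, an equality which holds for $S$. It suffices to continue the chain from $Y$ to a smaller set $Y'\supset G$ satisfying the same equality.

By submodularity, neither $Z\mapsto Z\cap Y$ nor $Z\mapsto Z\cup G$ raises the energy. Apply both maps to an optimal path from $Y$ to $G$. We get a sequence $Y=Z_0,\dots,Z_r=G$ with

$$G\subset Z_i\subset Y,\qquad |Z_{i-1}\setminus Z_i|\le1,\qquad U(Z_i)\le U(Y)+m.$$

Among such sequences of length $r$, minimize $\sum U(Z_i)$ and then $\sum|Z_i|$. Suppose that $Z_i\not\subset Z_{i-1}$, so that $1<i<r$. If $U(Z_{i-1}\cup Z_i)<U(Z_{i-1})$, replace $Z_{i-1}$ by the union. Otherwise $U(Z_{i-1}\cap Z_i)\le U(Z_i)$, and we replace $Z_i$ by the intersection. Either replacement keeps the three conditions and contradicts minimality. So the sequence is decreasing.

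Let $j$ be the first index such that $U$ has a minimizer $Y'\ne Y$ among the sets between $Z_j$ and $Y$. It exists because $Z_r=G$. Since intersecting with $Y$ does not raise the energy, $U(Y')=\underline U(Y')$, and $\underline U(Z_i)=U(Y)$ for $i<j$. For $i<j$ we also have $U(Z_i\cap Y')\ge U(Y')$. Hence

$$U(Z_i\cup Y')\le U(Z_i)\le\underline U(Z_i)+m\le\underline U(Z_i\cup Y')+m.$$

The distinct sets $Z_i\cup Y'$, $i\le j$, form the required chain. □

We next build a *reference block*, whose Metropolis constant can be tuned while its Swendsen-Wang constant stays at most 4. Let $K$ be a square of side 98 with white frozen neighbours. Put $f_i=\gamma-d_i$, where $d_i$ is the number of frozen neighbours of $i$.

LEMMA 2.2. *For $h=1$ and $2/7<\gamma\le4/13$, the reference block has $m=8-13\gamma$ and $\overline m\le4$.*

*Proof.* Let $W=K\setminus A$ be the white set. Up to a constant, the energy is $\phi(W)=|\partial_KW|-\gamma|W|$, where $\partial_K$ counts only bonds inside $K$. The ground state is $W=K$.

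If $|W|=k<98$, each row and each column meeting $W$ contains a bond of $\partial_KW$. Hence

$$\phi(W)\ge\psi(k):=\lceil2\sqrt k\,\rceil-\gamma k.$$

Equality holds for the nested sets $W_k$ obtained by growing a square from a corner, adding rows and columns alternately, each begun at the side of $K$. These are the corner analogues of the droplets of Neves and Schonmann (1991). The ceiling jumps at $k=1,2,3,5,7,10,13,17,21,\dots$ Since $1/4<\gamma<1/3$, the maximum of $\psi$ is $\psi(13)=8-13\gamma\ge4$. A Metropolis path from $W=\emptyset$ to $K$ passes through size 13, so $m\ge\psi(13)$.

Now let $W\ne K$. Whitening a site with $j$ white neighbours in $K$ adds at most $4-2j-\gamma$ to the energy. The height of this flip is at most $4-j$ above the current energy. We may assume that $j\le1$ for all black sites, since otherwise the image is unstable. Call *run* a set of seven consecutive sites in a row or a column.

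Suppose that $W$ contains a run. Then some white run lies alongside a run of $K$ that is not entirely white. Otherwise, translating first in one direction and then in the other would give $W=K$. The second run is entirely black, because $j\le1$. Whiten its sites in order. The first has $j\ge1$ and the others have $j\ge2$, so the total change is at most $2-7\gamma<0$. The cost is at most 4 for both dynamics.

Suppose that $W$ contains no run. Then $|A|\ge14\cdot98$, so $f(A)\ge98(14\gamma-4)>0$. Some component of $A$ has positive total field. Flipping it is a Swendsen-Wang descent at cost 0. For Metropolis, let $k$ be the first integer with $\psi(k)<0$. Then $42<k\le49$, so $W_k$ contains a run. For $i\le k$ we thus have $|W\cap W_i|<k$, and so $\phi(W\cap W_i)\ge0$. Submodularity gives $\phi(W\cup W_i)\le\phi(W)+\psi(i)$. This is a descent at cost $\psi(13)$. □

## 3. Complexity of the comparison of the two dynamics

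Throughout this section $h=1$.

### 3.1. Oriented blocks

Orient some of the bonds between active sites of a block. Also orient each bond at a frozen site, away from that site if it is white and towards it if it is black. An arc is *violated* if it goes from black to white. A *wall* is an unoriented bond whose ends differ. An image is *closed* if it violates no arc.

For $C\subset V$, let $\operatorname{in}(C)$, $\operatorname{out}(C)$ and $u(C)$ count the entering, leaving and unoriented bonds of $\partial C$. The *type* of a site $i$ is $(\operatorname{in}(i),\operatorname{out}(i))$. Put $f^0_i=\operatorname{out}(i)-\operatorname{in}(i)$.

Let $x$ be the indicator of black. With the field $f^0$, an arc $i\to j$ contributes $|x_i-x_j|+x_i-x_j$ to the energy. Up to a constant, the energy is therefore

$$U^0(A)=2\,\#\{\text{violated arcs}\}+\#\{\text{walls}\}.$$

We shall use energies $U=U^0+p$, where $p(A)=p(\emptyset)+\sum_{i\in A}p_i$. They correspond to the fields $f^0_i+p_i$.

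Consider a flip of $C$. Let $A^\circ$ and $A^\bullet$ be the images in which $C$ is white and black. Let $\nu$ count the arcs of $\partial C$ violated in one of them. Let $\rho$ be the contribution to $U^0$ of the bonds outside $\partial C$. In the height of the flip, an arc $i\to j$ of $\partial C$ contributes $1+x_i-x_j$. Summing gives

$$H=\max\{\operatorname{in}(C)+p(A^\circ),\ \operatorname{out}(C)+p(A^\bullet)\}+u(C)+\nu+\rho.\tag{3.1}$$

For $p=0$ this is the integer

$$H^0=\kappa(C)+\nu+\rho,\qquad \kappa(C)=\max\{\operatorname{in}(C),\operatorname{out}(C)\}+u(C).\tag{3.2}$$

The difference $H-H^0$ lies between $p(A^\circ)$ and $p(A^\bullet)$. Moreover $\kappa(C)\ge(|\partial C|+u(C))/2$. In $\mathbb Z^2$, $|\partial C|$ is at least 6, 8 and 10 when $|C|$ is at least 2, 3 and 5 respectively.

### 3.2. A game of tokens

An AND/OR graph is a cubic graph with edge weights 1 or 2. The weights at a vertex are $(2,1,1)$, for an AND vertex, or $(2,2,2)$, for an OR vertex. An orientation is admissible if every vertex has incoming weight at least 2. We use the following result.

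> **Hearn and Demaine (2005)** (Theorems 5, 9 and 12 of the arXiv version). Given a simple connected planar AND/OR graph, an admissible orientation $O$ and an edge $e^*$, it is PSPACE-complete to decide whether $e^*$ can be reversed by a sequence of single-edge reversals through admissible orientations.

We turn such a graph into a bipartite graph whose vertices are called *sources* and *sinks*. It is made of disjoint *cells*, each a path with a centre and two leaves, and of further edges called *conflicts*. Number the edges at each vertex $v$ clockwise as $e_1,e_2,e_3$, with $e_1$ of weight 2.

- Each edge $e=vw$ has a cell, with a source $c_e$ as centre and sinks $\ell_{e,v},\ell_{e,w}$ as leaves.
- Each vertex $v$ has a *main* cell, with a sink $c_v$ as centre and sources $a_v,b_v$ as leaves. The centre $c_v$ is in conflict with $c_{e_1},c_{e_2},c_{e_3}$, and $a_v$ with $\ell_{e_1,v}$.
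- At an AND vertex, $b_v$ is in conflict with $\ell_{e_2,v}$ and $\ell_{e_3,v}$.
- An OR vertex has a second cell, with a sink $c'_v$ as centre and sources $a'_v,b'_v$ as leaves. The conflicts are $b_vc'_v$, $a'_v\ell_{e_2,v}$ and $b'_v\ell_{e_3,v}$.

This graph is planar. Draw $a_v$ west of $c_v$, and $b_v$ east of it, followed by the second cell if there is one. Let $c_vc_{e_1}$ and $c_vc_{e_2}$ leave to the north, and $c_vc_{e_3}$ to the south. The two conflicts going to each edge cell are then consecutive, and the three pairs are in clockwise order. Lay the cell of $e$ along $e$. The conflict $c_vc_e$ can pass on either side of $\ell_{e,v}$, as needed.

A *position* has one token in each cell, and no conflict with both ends occupied. A *slide* passes from one position to another by moving a token along an edge of its cell. For an orientation $O$, let $T(O)$ be the following position. The tokens of the vertices are at the centres, and the token of each edge $e$ is at $\ell_{e,v}$, where $v$ is the tail of $e$.

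LEMMA 3.1. *The edge $e^*$ can be reversed from $O$ if and only if slides from $T(O)$ can bring its token to the other leaf.*

*Proof.* When the main token of $v$ is on a leaf, it *designates* edges of total weight 2. On $a_v$ it designates $e_1$. On $b_v$ it designates $e_2$ and $e_3$ if $v$ is an AND vertex. If $v$ is an OR vertex, the second token is then held on $a'_v$ or on $b'_v$, and the designated edge is $e_2$ or $e_3$ accordingly. For every designated edge $e$, the leaf $\ell_{e,v}$ is vacant.

Consider an admissible reversal of an edge $e$. Each end of $e$ receives weight at least 2 from its other edges. Slide the tokens of both ends so as to designate such edges, moving the second token first where it is needed. Slide the token of $e$ through $c_e$ to its other leaf. Then return the other tokens. This simulates the reversal.

Conversely, along a sequence of slides, orient each edge according to the last leaf its token visited. When the main token of $v$ leaves $c_v$, no incident edge has its token at its centre. So the newly designated edges point to $v$. They keep doing so until the main token returns to $c_v$. When an edge $e$ is turned away from $v$, its token comes from $c_e$, so the main token of $v$ is on a leaf. The designated edges still bring weight 2 to $v$. All the orientations are therefore admissible. □

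### 3.3. Construction of the energy

Take two copies of the game. In copy $k$, let $c_k$ be the centre of the cell of $e^*$, and $\ell_k$ its leaf occupied in $T(O)$. Add a vertex $t$, belonging to no cell, in conflict with $\ell_1$ and $\ell_2$. The graph is still planar. Orient all its edges towards the sinks.

At each leaf, on each side of each centre, and at $t$, gather the conflicts into a single line by a plane binary tree. A side without conflicts receives a line with a loose end, directed away from a source or towards a sink. Contract each cell to a point. This point has degree four, and the lines of the two leaves are opposite in its cyclic order. Subdivide the lines to remove multiple edges.

A connected plane graph of maximum degree four can be drawn along the lines of a grid of polynomial size, in polynomial time and with its embedding preserved (Tamassia (1987)). Take such a drawing and dilate it by 10. Let $V$ be the set of lattice points on it. Put each centre at the point of its cell, and the leaves at the adjacent sites of their lines. The other sites of $V$, including $t$, are *line sites*. The bonds between active sites are exactly those of the drawing. They are oriented along the lines, and from source to sink inside cells.

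The frozen sites are white, except for the following black ones:

- the four diagonal neighbours of each centre that is a sink;
- the frozen neighbour of each site where a line forks into two;
- the site straight ahead of each loose end into which a line points.

The only line sites adjacent to black sites of the first kind are the two next to the centre, and each of them has two such neighbours. A black site of the other kinds has a single active neighbour. This gives the following properties.

**(P1)** The orientation is acyclic. Sources have type $(0,4)$, sinks have type $(4,0)$, and line sites have type $(3,1)$ or $(1,3)$.

**(P2)** Two cell sites are adjacent only if they are adjacent in a cell. A directed path leads from a source, or from $t$, to a sink exactly when the two are in conflict or adjacent in a cell.

**(P3)** The sites within distance 9 of $t$ in the graph $V$ form a directed path starting at $t$. They all have type $(3,1)$.

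We read a token on each black source and on each white sink. In a closed image, no conflict has both ends occupied. For a position $T$ of the two copies, let $A(T)$ consist of the vacant sinks, the occupied sources and the descendants of these sources. By (P2), this is a closed image whose tokens are $T$.

Every flip has $\kappa(C)\ge3$. Call a flip *regular* if $H^0=3$. By (3.2), a regular flip joins two closed images, and $C$ is a line site or a pair with $f^0(C)=0$. Such a pair consists of two line sites, or of a source and a sink of one cell. So a regular flip either leaves the tokens in place or moves one along an edge of its cell.

Conversely, a slide $T\to T'$ is realized by regular flips from $A(T)$ to $A(T')$. By reversibility, assume that the token goes from a sink $y$ to a source $x$. Blacken the white line sites descending from $x$, each after its out-neighbours, and then flip $\{x,y\}$.

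Let $A_*$ be the image $A(T)$ with both copies in position $T(O)$. It contains only sinks. With $\eta=1/(8|V|)$, define

$$p(A)=\eta\,|A\triangle A_*|+\tfrac14\big(\mathbf 1_{c_1\in A}+\mathbf 1_{c_2\in A}-\mathbf 1_{t\in A}\big).$$

Then $U(A_*)=0$ and $-1/4\le p\le5/8$.

### 3.4. Comparison of the critical constants

The term in $\eta$ makes irregular flips too high, except when leaving $A_*$. The second copy is there because this first flip may spoil one game.

PROPOSITION 3.2. *This block has $m\le1$. If $e^*$ can be reversed, then $\overline m\le4$. Otherwise $\overline m\ge4+\eta$.*

*Proof.* Let $G$ consist of $A_*$, $t$ and the descendants of $t$. It is closed, and $U(G)\le1/8-1/4<0$.

*Upper bounds.* Let $A\ne G$.

If $A_*\not\subset A$, blackening a missing sink lowers the energy, so $A$ is unstable. If $A\not\subset G$, take a site of $A\setminus G$ with no in-neighbour in $A\setminus G$. Since $G$ is closed, this site has no black in-neighbour. Whitening it lowers the energy, so $A$ is unstable. If $t\notin A$ and $A\not\subset A_*$, the same argument applies with $A_*$ in place of $G$.

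Suppose next that $A_*\subset A\subsetneq G$ and $t\in A$. Then $A$ is not closed, so $U^0(A)\ge2$. Whiten the black line sites, each after its in-neighbours. No new arc is violated, and every flip has $H^0\le U^0(A)+3$. The final image contains only sinks, so it is closed. Since $p$ varies by less than 1, this is a descent at cost 1 for Metropolis and at cost 4 for Swendsen-Wang.

There remains $A=A_*$. Metropolis reaches $G$ through closed images, at cost at most $5/8$. Hence $m\le1$, and $G$ is the unique ground state. If $e^*$ can be reversed, regular flips bring its token to the other leaf in both copies. Then $\ell_1,\ell_2$ are black and $c_1,c_2$ are white. Further regular flips blacken the line sites descending from $t$, and then $t$. The energy is now negative, and all heights were at most $3+5/8$. Hence $\overline m\le4$.

*Lower bound.* Assume that $e^*$ cannot be reversed. Suppose that distinct images $A_*=A_0,A_1,\dots,A_r=G$ are joined by flips of height less than $4+\eta$. Since $p\ge-1/4$, all these flips have $H^0\le4$, and so $|C|\le4$. We use two facts.

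(a) One of these flips is regular whenever $p\ge\eta$ at both its ends.

(b) If $A\ne A_*$ and $p(A)<\eta$, then $t$ is black and $c_1,c_2$ are white in $A$.

We first show that $A_1$ is closed. If it is not, (3.2) forces $\kappa=3$, $\nu=1$ and $\rho=0$ for each of the first two flips. Each then changes at most two sites, and the second repairs the only violated arc. Thus $A_2$ is closed and differs from $A_*$ in at most four sites. By (P3), $t\notin A_2$. The second flip is not regular, so (a) and (b) give $t\in A_1$. Both flipped sets therefore contain $t$ and have $\kappa=3$. By (P3) both equal $\{t\}$. Then $A_2=A_0$, a contradiction.

The first flip changes a connected set of at most four sites, so it misses the cells of one copy, say copy 1. Call an image *good* if it is closed and its tokens in copy 1 form a position reachable from $T(O)$. The image $A_1$ is good, and regular flips preserve goodness.

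In a good image, the token of $e^*$ in copy 1 is on $\ell_1$ or $c_1$, by Lemma 3.1. If $t$ is black, then $\ell_1$ is black and hence vacant, so $c_1$ is black. By (b), every good image other than $A_*$ has $p\ge\eta$. In particular, $G$ is not good.

Choose $j\ge1$ with $A_j$ good and $A_{j+1}$ not good. The flip between them has $H^0=4$. By (a) and (b), $t$ is black and $c_1$ is white in $A_{j+1}$. So this flip blackens $t$ or whitens $c_1$.

- If it blackens $t$, then $A_j=A^\circ$, and $\operatorname{in}(C)>\operatorname{out}(C)$ by (P3).
- If it whitens the source $c_1$, then $A_j=A^\bullet$, and $\operatorname{out}(C)\ge\operatorname{in}(C)$. Indeed, for $|C|\le2$ we have $\operatorname{out}(C)\ge3\ge\operatorname{in}(C)$. For $|C|\ge3$ both numbers equal 4, since $|\partial C|\ge8$ and $\kappa(C)\le4$.

In both cases (3.1) gives $H\ge H^0+p(A_j)\ge4+\eta$. This is a contradiction. □

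THEOREM 3.3. *For square images with two labels, four nearest neighbours, $h=1$ and a rational data term given as input, deciding whether $\overline m<m$ is PSPACE-complete. It remains PSPACE-hard when $m$ is given, the data are written with $O(\log N)$ bits per pixel, and $|\overline m-m|\ge1/N$.*

*Proof.* Whether two states are joined below a given height can be decided in nondeterministic polynomial space, hence in polynomial space by Savitch's theorem. Enumerating the pairs of states and the possible heights then computes $m$ and $\overline m$.

For hardness, take the block of Proposition 3.2 and the reference block with $8-13\gamma=4+\eta/2$. Place them in a square of polynomial size with $N\ge16|V|$. By Lemmas 1.5 and 2.2, $m=4+\eta/2$. Moreover $\overline m\le4$ if $e^*$ can be reversed, and $\overline m\ge4+\eta$ otherwise. All numerators and denominators are polynomial in $N$, and $\eta/2\ge1/N$. □

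## 4. Dependence on the weight of the data term

THEOREM 4.1. *There is $c>0$ with the following property. On every rectangle of height 100 and sufficiently large width, some two-label data term makes $\overline m(h)-m(h)$ change sign at least $2^{cN}$ times in $[1/2,1]$. No two-label data term on a rectangle gives more than $2^{8N}$ sign changes.*

*Proof.* The function $\overline m-m$ is continuous and piecewise affine. Each piece has the form $\overline U(x)-\overline U(y)-U(A)+U(A')$. There are at most $2^{8N}$ such functions, and a non zero one vanishes at most once. This proves the upper bound.

For the lower bound, write $1/h=1+\tau$, and divide all energies, heights and constants by $h$. Bonds now have weight $1+\tau$, and the field does not depend on $\tau$.

Fix $\delta=1/20$ and take the reference block with $8-13\gamma=4+\delta$. Its constants are obtained by taking maxima and minima of finitely many affine functions of $\tau$ with integer slopes. So there is an integer $s$ such that, for small $\tau\ge0$, its Metropolis constant is

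$$M=4(1+\tau)+\delta+s\tau.$$

Its Swendsen-Wang constant is at most $4+O(\tau)$.

*The second block.* Let $r\ge1$ be large enough that $\alpha=4r-s>0$. The block is a comb. Its spine $q_1,\dots,q_k$ is a horizontal path of unoriented bonds, with a left part of $6r+2$ sites and a right part of $6r+2+\alpha$ sites. For $1\le i\le3r$, put a site $z_i$ above $q_{2i+1}$ and a *tip* $y_i$ above $z_i$. The arcs are $z_i\to q_{2i+1}$ and $z_i\to y_i$. The frozen neighbours of the right part are black, and all others are white.

The tips have type $(4,0)$ and the $z_i$ have type $(2,2)$. The ends $q_1,q_k$ have types $(3,0)$ and $(0,3)$. The other spine sites have type $(2,0)$ on the left and $(0,2)$ on the right. The sum of $f^0$ over the spine is $2\alpha$.

Let $\epsilon>0$ be small, depending on $r$. Put $\delta'=\delta-\epsilon/2$ and $w_i=\delta'/r-2^i\epsilon$. Define $p$ by $p(\emptyset)=0$ and

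$$p_{y_i}=w_i,\qquad p_{z_i}=-2w_i,\qquad p_{q_1}=-\delta',\qquad p_{q_k}=3\delta',$$

the other coefficients being zero. The energy is $(1+\tau)U^0+P$, where $P=p-\tau f^0$. Formula (3.1) holds with $P$ in place of $p$ and all other terms multiplied by $1+\tau$.

We consider the values $\tau=j\epsilon/\alpha$, for integers $0\le j<2^{3r+1}$. Constants in $O(\epsilon)$ may depend on $r$. The oscillation of $P$ is $13\delta+O(\epsilon)<1$. For $I\subset\{1,\dots,3r\}$, write $w(I)=\sum_{i\in I}w_i$ and $\chi(I)=\sum_{i\in I}2^i$, and put

$$\begin{aligned}H_1(I)&=4(1+\tau)+w(I)+4|I|\tau,\\ H_2(I)&=4(1+\tau)+2\delta'-w(I)+4|I|\tau-2\alpha\tau.\end{aligned}$$

By (3.1), $H_1(I)$ is the height of blackening $q_1$ when the only black sites are the tips indexed by $I$. Similarly, $H_2(I)$ is the height of blackening $q_k$ when the black sites are the rest of the spine and the $y_i,z_i$ with $i\in I$. If $|I|\ne r$, one of these two heights is at least $M+\delta/r-O(\epsilon)$. If $|I|=r$, substitution gives

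$$\max\{H_1(I),H_2(I)\}=M+\epsilon\big(|j-\chi(I)|-\tfrac12\big).\tag{4.1}$$

*Images other than $\emptyset$ and $V$.* Each of them descends at cost $4+O(\epsilon)$ for Swendsen-Wang and at cost 1 for Metropolis.

- If an arc is violated, whitening its tail $z_i$ lowers the energy. In the other cases we assume that no arc is violated.
- If there is a wall, blacken a maximal white interval of the spine one site at a time, starting at a wall. Each flip has $H^0\le U^0(A)+3$. The value of $U^0$ never rises, and it drops at the end.
- If the spine is white, some tip is black, and whitening it lowers the energy.
- If the spine is black, some $z_i$ is white. Blacken $y_i$ if necessary, at cost $4(1+\tau)$, and then $z_i$. The energy drops by at least $\delta/r-O(\epsilon)$.

The image $\emptyset$ has energy 0, and $V$ has energy $-\delta+O(\epsilon)$. Metropolis goes from $\emptyset$ to $V$ below height 2, by blackening the spine from left to right, then the tips, then the $z_i$. So $V$ is the ground state, and the Metropolis constant of the comb is at most 2.

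*The case $j=\chi(I)$ with $|I|=r$.* Starting from $\emptyset$, blacken one at a time the tips indexed by $I$, then $q_1,\dots,q_{k-1}$, then the $z_i$ with $i\in I$, then $q_k$. Finish with the remaining teeth one by one, each tip before its $z_i$.

The flip of $q_1$ has height $H_1(I)$. The flip of $q_k$ and the next one have height $H_2(I)$. All other heights are at most $4+\delta-\delta/r+O(\epsilon)$. By (4.1), the Swendsen-Wang constant of the comb is less than $M$.

*The case of odd $j$.* Suppose that flips of height at most $M$ join $\emptyset$ to $V$. Since $P\ge-7\delta-O(\epsilon)$, they all have $H^0\le4$.

Every connected set other than a singleton $\{z_i\}$ has $\kappa\ge4$. Moreover $\kappa\ge5$ for sets of three or more sites, and for pairs containing a tip or an end of the spine. So tips and ends flip alone, and every flip involving a tip or the spine has $\nu=\rho=0$. In particular, no tip flips while there is a wall, and a flip involving the spine has all walls in its boundary.

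Consider the last time the spine is entirely white, and the next time it is entirely black. In between, the index set $I$ of the black tips is constant. The first flip must blacken an end. Otherwise it creates two walls, and the next flip involving the spine makes the spine white again. This end is not $q_k$, since that flip has height at least $4+3\delta-O(\epsilon)$. So it is $q_1$. No arc is violated, so all $z_i$ are white, and the height is $H_1(I)$.

From then on, the black part of the spine is an initial segment, and the last flip blackens $q_k$. At that moment no arc is violated, so only the $z_i$ with $i\in I$ can be black. The height is thus at least $H_2(I)$. Hence $|I|=r$. But $\chi(I)$ is even, so (4.1) gives a height above $M$, a contradiction. The Swendsen-Wang constant of the comb therefore exceeds $M$.

Join the two blocks by Lemma 1.5. Then $m=M$. We have $\overline m<m$ at $j=\chi(I)$ and $\overline m>m$ at $j=\chi(I)+1$, for every $I$ of size $r$. This gives at least $\binom{3r}{r}\ge3^r$ sign changes. The blocks fit in any rectangle of height 100 and width at least $16r+O(1)$, which completes the proof. □

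## 5. Conclusion

With two labels on the square grid, a ground state is found in polynomial time, and an upper bound on the Metropolis constant has a short certificate. Comparing the two dynamics is nevertheless PSPACE-complete. Between the two thresholds of Gaudron's proposition, the faster dynamics can change exponentially many times.

These results concern the worst case and the low temperature limit. They use data terms whose strength varies from pixel to pixel. We have not proved them for the terms $D_i(\sigma_i)=\delta_{\sigma_i\ne R_i}$ of Gaudron's experiments. Nor do we know whether the comparison stays PSPACE-hard when $|\overline m-m|$ is bounded below by a constant.
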